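\documentclass[oneside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calR}{\mathcal{R}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{PAC Learning of Halfspaces with Malicious Noise:\\ Sharp Noise Tolerance at Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning a homogeneous halfspace in $\R^d$ to error $\epsilon$ under malicious noise, when the clean instances follow an unknown isotropic log-concave distribution. Shen~(2021) showed that $\tilde O(d/\epsilon)$ samples and polynomial time suffice if the noise rate is at most $c\epsilon$ for a small constant $c$. No algorithm can tolerate a rate above $2\epsilon/(1+2\epsilon)$. We close this gap in the leading constant. For every fixed $\gamma>0$ and all sufficiently small $\epsilon$, we give a proper polynomial-time learner that tolerates noise rate $(2-\gamma)\epsilon$ and uses the optimal number $O((d+\log\frac1\delta)/\epsilon)$ of samples, where $\delta$ is the failure probability. All dependence on $1/\gamma$ is polynomial, so the rate $2\epsilon-\epsilon^{1+\Omega(1)}$ is also tolerated in polynomial time. The main ingredient is a dichotomy for convex pieces of the current decision boundary: either a spectral filter finds a direction correlated with the target, or the adversary has spent enough samples on that piece to pay for twice the remaining error. We extend the result to non-homogeneous halfspaces whose two classes both have constant probability.
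\end{abstract}

\section{Introduction}\label{sec:intro}

How much corrupted data can an efficient algorithm for learning halfspaces withstand? We study this question in the malicious noise model of Valiant~\cite{Val85} and Kearns and Li~\cite{KL93}, in which the adversary controls both the instance and the label of a corrupted sample.

\begin{definition}[Malicious noise]
Fix an unknown distribution $D$ on $\R^d$, an unknown unit vector $w^*$, and a noise rate $\eta\in[0,\frac12)$. Each request of the learner is answered independently of the past, with probability $1-\eta$, by a \emph{clean} sample $(x,\sign(w^*\cdot x))$ with $x\sim D$. Otherwise it is answered by a \emph{dirty} sample in $\R^d\times\{-1,1\}$, chosen by a computationally unbounded adversary who knows $D$, $w^*$ and the entire history.
\end{definition}

The learner seeks $w$ for which $\err_D(w):=\Pr_{x\sim D}(\sign(w\cdot x)\ne\sign(w^*\cdot x))$ is at most $\epsilon$. For arbitrary $D$, the efficient algorithm of \cite{KL93} tolerates a rate of about $\epsilon/d$. Better rates were obtained for the uniform distribution on the sphere in \cite{KKMS08,KLS09}. Klivans, Long and Servedio~\cite{KLS09} also treated the following much larger family, which is our setting.

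\begin{assumption}\label{as:x}
We have $d\ge2$, and $D$ has a log-concave density, mean zero and identity covariance.
\end{assumption}

Under this assumption, Awasthi, Balcan and Long~\cite{ABL17} reached the tolerance $\eta\le c\epsilon$ for a small constant $c$. Shen~\cite{She21} then proved that essentially the same algorithm needs only $\frac d\epsilon\operatorname{polylog}(d,\frac1\epsilon,\frac1\delta)$ samples, and later reduced the running time to nearly linear~\cite{She23}.

Without a bound on running time, the exact tolerance is known. Empirical risk minimization (ERM) succeeds up to the rate $\frac{\epsilon}{1+\epsilon}$~\cite{KL93}. Cesa-Bianchi et al.~\cite{CDF99} identified $\frac{2\epsilon}{1+2\epsilon}$ as the limit for randomized hypotheses, and Blanc~\cite{Bla26} recently showed that this limit can be approached for every class of finite VC dimension. His learner is improper and calls an ERM oracle, which is NP-hard to implement for halfspaces. This leaves the following question: \emph{can a polynomial-time algorithm approach the noise rate $2\epsilon$, and can it do so with as few samples as are needed without noise?}

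We show that it can.

\subsection{Main results}

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and an algorithm with the following guarantee under malicious noise and Assumption~\ref{as:x}. Let $\gamma\in(0,\frac12]$, $\epsilon\in(0,\gamma^C]$ and $\delta\in(0,1)$. If
\[
\eta\le(2-\gamma)\epsilon,
\]
then with probability at least $1-\delta$ the algorithm returns a unit vector $\tilde w$ with $\err_D(\tilde w)\le\epsilon$. It draws at most $\gamma^{-C}\,(d+\log\frac1\delta)/\epsilon$ samples and runs in time $\poly(d,\frac1\epsilon,\log\frac1\delta)$, for a polynomial that does not depend on $\gamma$.
\end{theorem}

The algorithm knows nothing about $D$ beyond Assumption~\ref{as:x} and receives no trusted data. Three choices of $\gamma$ are of interest.
\begin{enumerate}
\item For constant $\gamma$, the sample size is $O((d+\log\frac1\delta)/\epsilon)$. This matches the lower bound for noise-free learning~\cite{Lon95,BL13}. Running with $\gamma=\frac12$ and accuracy $\min\{\epsilon,2^{-C}\}$ gives the main theorem of \cite{She21} for every $\epsilon\in(0,1)$, without its polylogarithmic factor.
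\item For small $\epsilon$ and $\gamma=1/\log\frac1\epsilon$, the sample size is $\tilde O(d/\epsilon)$ as in \cite{She21}, and the tolerance rises from $c\epsilon$ to $(2-o(1))\epsilon$.
\item For small $\epsilon$ and $\gamma=\epsilon^{1/C}$, the tolerance is $2\epsilon-\epsilon^{1+1/C}$. Equivalently, error $\eta/2+\eta^{1+\Omega(1)}$ is attained in polynomial time, with a sample size still linear in $d$.
\end{enumerate}

The constant $2$ cannot be improved. The following is the standard two-target argument of \cite{KL93,CDF99}, applied to our setting.

\begin{proposition}\label{prop:lower}
Let $D$ be the standard Gaussian in dimension $d\ge2$, and let $\frac{2\epsilon}{1+2\epsilon}<\eta<\frac12$. For every learner, proper or not, there are a target and an adversary for which the error exceeds $\epsilon$ with probability at least $\frac12$.
\end{proposition}

The bound $\frac{\epsilon}{1+\epsilon}$ of \cite{KL93} is often quoted as the limit for the present problem. Its proof uses a distribution with atoms, so it does not conflict with Theorem~\ref{thm:main}. Under Assumption~\ref{as:x} it gives the right order but not the right constant.

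\subsection{Extension to non-homogeneous halfspaces}

The analysis does not need the boundary of the target to pass through the mean of $D$. It is enough that the boundary avoids the tails.

\begin{theorem}\label{thm:affine}
Fix $p_0\in(0,\frac12)$. Theorem~\ref{thm:main} holds for targets $\sign(w^*\cdot x-\theta^*)$ under which each label has probability at least $p_0$. The output is a halfspace of the same form, and $C$ and the polynomial may depend on $p_0$.
\end{theorem}

\subsection{Related works}

The closest results are \cite{ABL17,She21,She23} on the algorithmic side and \cite{CDF99,Bla26} on the statistical side. Constant malicious noise rates can be tolerated if the clean data also have a margin~\cite{She25}, which we do not assume.

In the stronger nasty noise model~\cite{BEK02}, the adversary may also delete clean samples. There, \cite{DKS18} obtains error $O(\eta)$ for general halfspaces under the Gaussian. Klivans, Stavropoulos, Tikhonov and Vasilyan~\cite{KSTV26} obtain the error $\eta+\epsilon$, optimal in that model, with a randomized hypothesis and access to clean unlabeled data. For Gaussian halfspaces their running time is $d^{\tilde O(1/\epsilon^2)}$. For label noise alone, Daniely~\cite{Dan15} gave an approximation scheme on the sphere whose exponent grows as the approximation ratio tends to one. Non-homogeneous halfspaces with label noise under log-concave distributions are treated in \cite{DKM26,Zhe26}.

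We use several known ideas. Localization to a band is from \cite{BBZ07,ABL17}, and our initialization follows the outlier removal and loss minimization of \cite{KLS09,ABL17}. Filtering along many directions at once, so as to control the variance outside a small subspace, was used for Gaussians with additive contamination in \cite{DKK18}; see \cite{DKK21} for related use of Ky Fan norms. Gaussian rounding of a dual semidefinite solution appears in robust mean estimation in \cite{DL22}. Finding relevant directions from moments in the cells of a grid is a technique from multi-index learning~\cite{DIKZ25}. Our contributions are the sharp accounting of dirty samples in Lemma~\ref{lem:hidden}, and the regression and averaging steps that turn it into a single halfspace.

\medskip
\noindent{\bfseries Notations.}
We write $\norm{\cdot}$ for the Euclidean and operator norms, $\Pi_W$ for the orthogonal projection onto $W$, $(t)_+$ for $\max\{t,0\}$, and $|P|$ for the total mass of a measure $P$. For an affine function $g(z)=g_0+v\cdot z$, let $\norm g^2=g_0^2+\norm v^2$. A subset of $\R^d$ is \emph{$k$-simple} if, for some $G\in\R^{k\times d}$, it is the solution set of at most $k$ strict or weak polynomial inequalities of degree at most two in $Gx$. Conventions on constants and computation are in Appendix~\ref{app:constants}.

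\medskip
\noindent{\bfseries Roadmap.}
Section~\ref{sec:mal} explains the approach and reduces Theorem~\ref{thm:main} to one refinement step. Section~\ref{sec:refine} presents and analyzes that step, and Section~\ref{sec:conclusion} concludes. All proofs not given in the main text are in the appendices.

\section{Learning with Malicious Noise}\label{sec:mal}

Assumption~\ref{as:x} is in force from now on.

\subsection{The approach of \cite{ABL17,She21}}

Suppose a unit vector $u$ makes an angle of order $r$ with $w^*$. The earlier algorithm keeps the samples in a band $|u\cdot x|=O(r)$, reweights them so that their second moments are bounded, and minimizes a hinge loss. This halves the angle as long as dirty samples make up a small constant fraction of the band. The analysis therefore stops when $r$ is a large multiple of $\eta$.

We use reweighting and hinge loss only for coarse tasks. Given instances $x_1,\dots,x_n$, consider the semidefinite program
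\begin{equation}\label{eq:global}
\text{maximize }\ \frac1n\sum_i q_i\quad\text{subject to}\quad q\in[0,1]^n,\qquad \frac1n\sum_i q_ix_ix_i^\top\preceq I.
\end{equation}
Let $Q$ give mass $q_i/n$ to the $i$th sample, where $q$ is feasible and within $\alpha$ of the optimum.

\begin{lemma}\label{lem:global}
Let $0<\alpha<\frac12$ and $\eta\le\alpha$. If $n$ is at least a large constant times $k^4\alpha^{-3}(d+\log\frac1\delta)$, then with probability at least $1-\delta$, at most $2\alpha n$ samples are dirty and $|Q(A)-D(A)|=O(\alpha)$ for all $k$-simple sets $A$.
\end{lemma}

\begin{lemma}\label{lem:warm}
For every constant $\epsilon_*>0$ there is a constant $\eta_*>0$ such that, if $\eta\le\eta_*$, a unit vector of error at most $\epsilon_*$ can be found with probability at least $1-\delta$, in polynomial time, from $O(d+\log\frac1\delta)$ samples.
\end{lemma}

\subsection{Our results and techniques}

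Our main technical result is a refinement step in which the noise rate enters with coefficient exactly $\frac12$.

\begin{proposition}\label{prop:refine}
There is an absolute constant $C_1\ge1$ with the following property. Let $\gamma\in(0,\frac12]$, $0<r\le\gamma^{C_1}$ and $\eta\le r$. Let $u$ be a unit vector at angle at most $\arctan r$ from $w^*$. With probability at least $1-\delta$, Algorithm~\ref{alg:refine} returns a unit vector $w$ with
\[
\err_D(w)\le\frac\eta2+\gamma r .
\]
It uses at most $\gamma^{-C_1}(d+\log\frac1\delta)/r$ fresh samples and time $\poly(d,\frac1r,\log\frac1\delta)$.
\end{proposition}

We first describe the ideas informally. Write $x=rs\,u+z$ with $z\perp u$. The clean label is then $\sign(s+X(z))$ for an unknown linear function $X$. Near the hyperplane $u^\perp$, simple sets cannot tell $D$ from a product in which $s$ is uniform and $z$ is log-concave. Our task becomes that of estimating $X$ in $L^1$.

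\medskip
\noindent{\bfseries Counting gives a bracket.}
Restrict $z$ to a convex cell, on which $X$ has mean $t$ and standard deviation $\sigma$. The number of clean positive samples in a band determines $t$. The adversary can only add samples, so counting all positive samples gives an overestimate $U\approx t+\nu_+$, where $\nu_+$ is the normalized number of dirty positives. The negative samples give an underestimate $L\approx t-\nu_-$. The midpoint of $[L,U]$ is within $(\nu_++\nu_-)/2$ of $t$, which is the source of the factor $\frac12$. The difficulty is that $\sigma$ is not negligible, and a partition making every linear function nearly constant has exponentially many cells.

\medskip
\noindent{\bfseries Hiding a direction costs samples of both labels.}
In each cell, a spectral filter computes a subspace of constant dimension. If it is correlated with $X$, splitting the cell along it reduces $\sigma$ by a constant factor on average. If it is not, we prove that $\nu_+\nu_-$ is essentially at least $\sigma^2$. The mean squared error of the midpoint is then about
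\[
\Big(\frac{\nu_+-\nu_-}2\Big)^2+\sigma^2\le\Big(\frac{\nu_++\nu_-}2\Big)^2,
\]
so the variation that we failed to find has already been paid for. A filter of constant dimension loses one percent in the bound on $\nu_+\nu_-$. We recover this loss from the gap between the $L^1$ and $L^2$ norms of a log-concave variable.

\medskip
\noindent{\bfseries Combining the cells.}
Repeated splitting produces a tree of constant degree. At each level, weighted least squares turns the midpoints into one linear function. The learner does not know which side of the dichotomy holds in a given cell, so it cannot choose a level at which to stop. It instead averages all levels with geometrically increasing weights. The excess errors telescope, and depth $O(\log\frac1\gamma)$ suffices.

\medskip
Algorithm~\ref{alg:main} applies Proposition~\ref{prop:refine} at decreasing scales. By Part~\ref{it:angle} of Lemma~\ref{lem:lc}, we can fix a constant $C_2\ge1$ such that $\err_D(u)\le e\le1/C_2$ implies that $u$ is at angle at most $\arctan(C_2e)$ from $w^*$.

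\begin{algorithm}[t]
\caption{Learning with Noise Rate $(2-\gamma)\epsilon$}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Parameters $\epsilon,\delta,\gamma$ and access to samples.
\STATE Let $i_0$ be the largest integer with $C_22^{i_0}\epsilon\le(4C_2)^{-C_1}$.
\STATE Obtain $w_{i_0}$ from Lemma~\ref{lem:warm}, with $\epsilon_*=(4C_2)^{-C_1}/(2C_2)$ and failure probability $\delta/2$.
\FOR{$i=i_0,\dots,1$}
\STATE Set $\gamma_i=1/(4C_2)$ if $i\ge2$, and $\gamma_1=\gamma/(4C_2)$.
\STATE Let $w_{i-1}$ be the output of Algorithm~\ref{alg:refine} on $(w_i,\ C_22^i\epsilon,\ \gamma_i,\ \delta/(4i^2))$.
\ENDFOR
\STATE {\bfseries return} $\tilde w=w_0$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For large $C$, the condition $\epsilon\le\gamma^C$ gives $2C_2\epsilon\le(\gamma/(4C_2))^{C_1}$ and $\eta\le\eta_*$. Hence $i_0\ge1$, and every call satisfies $\eta\le r\le\gamma_i^{C_1}$. By maximality of $i_0$, we have $\err_D(w_{i_0})\le\epsilon_*\le2^{i_0}\epsilon$.

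Suppose $\err_D(w_i)\le2^i\epsilon$. Then Proposition~\ref{prop:refine} applies to $w_i$. For $i\ge2$ it gives $\err_D(w_{i-1})\le\epsilon+2^{i-2}\epsilon\le2^{i-1}\epsilon$. For $i=1$ it gives
\[
\err_D(w_0)\le(1-\gamma/2)\epsilon+\gamma\epsilon/2=\epsilon .
\]
The failure probabilities sum to less than $0.92\delta$. The initialization and the calls with $i\ge2$ use
\[
O\Big(d+\log\frac1\delta+\sum_{i\ge2}\frac{d+\log(4i^2/\delta)}{2^i\epsilon}\Big)=O\Big(\frac{d+\log(1/\delta)}\epsilon\Big)
\]
samples, and the last call uses $\gamma^{-O(1)}(d+\log\frac1\delta)/\epsilon$. The time bound follows because $r\ge\epsilon$ in each of the $O(\log\frac1\epsilon)$ calls.
\end{proof}

\section{The Refinement Step}\label{sec:refine}

Fix $u$ and $r$ as in Proposition~\ref{prop:refine}, and use the coordinates $x=rs\,u+z$ with $z\in u^\perp$. The vector $w^*$ is a positive multiple of $u+ra^*$ for some $a^*\in u^\perp$ with $\norm{a^*}\le1$. Clean labels are $\sign(s+X)$, where $X=a^*\cdot z$.

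Let $\rho$ be the measure on $u^\perp$ whose density is the restriction of the log-concave density of $D$. Its mass lies between a positive constant and $1$ (Lemma~\ref{lem:section}). Let $\bar\rho$ be the product measure $ds\,\rho(dz)$. For a convex set $R$ of positive mass, $\rho_R$ denotes the normalized restriction of $\rho$ to $R$, and $\E_R$ denotes expectation under $\rho_R$. Note that $\rho_R$ is log-concave.

\subsection{Algorithm}

We begin with the filter. It makes no assumption on its input, and it bounds the weight removed from any part of the data by a quantity that involves only counting.

\begin{lemma}[Filter]\label{lem:filter}
Let $0<\kappa_0\le\frac15$, let $m$ be a sufficiently large integer, and let $M=\lceil20m^2/\kappa_0^2\rceil<d$. Let $P$ be a measure on a finite list of points $\zeta\in\R^d$. In polynomial time one can find weights $q\in[0,1]$ on these points and a subspace $W$ of dimension at most $M+1$ such that:
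\begin{enumerate}
\item for every $v\in\R^d$,
\begin{align*}
\Big|\int q\,(v\cdot\zeta)\,dP\Big|&\le\sqrt{2M}\,\norm{\Pi_Wv}\,|P|,\\
\int q\,(v\cdot\zeta)^2\,dP&\le\big((1+5\kappa_0)\norm v^2+2M\norm{\Pi_Wv}^2\big)|P|;
\end{align*}
\item for every measure $\mu\le P$, with $\Pi$ ranging over orthogonal projections of rank $m$,
\[
\int(1-q)\,d\mu\le\kappa_0|P|+5\sup_\Pi\mu\big(\norm{\Pi\zeta}^2\ge(1+\kappa_0)m\big).
\]
\end{enumerate}
\end{lemma}

When $d\le M$, we let the filter return $W=\R^d$. Algorithm~\ref{alg:refine} grows the tree and combines its levels, and Algorithm~\ref{alg:cell} handles a single cell. A band of half-width $b$ is used to estimate $\rho$. Labels are needed only in the much narrower band $|s|\le B$.

\begin{algorithm}[t]
\caption{Refinement}\label{alg:refine}
\begin{algorithmic}[1]
\REQUIRE $(u,r,\gamma,\delta)$. All other parameters are set in Section~\ref{sec:param}.
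\STATE Draw $n$ samples. Let $P$ give mass $1/(nr)$ to each sample with $|s|\le B$.
\STATE Compute $Q$ from \eqref{eq:global}, using all $n$ instances and accuracy $\alpha$. Define the measure $\hat\rho$ on $u^\perp$ by $\hat\rho(R)=Q(|u\cdot x|\le b,\ z\in R)/(2b)$.
\STATE $\calR_0\gets\{u^\perp\}$.
\FOR{$j=0,\dots,J$}
\STATE Run Algorithm~\ref{alg:cell} on every $R\in\calR_j$ to get $\phi_R$, $h_R$ and the children of $R$.
\STATE Let $\calR_{j+1}$ consist of those children $R'$ with $\hat\rho(R')\ge\beta$.
\STATE Let $a_j\in u^\perp$ minimize $\sum_{R\in\calR_j}h_R^{-1}\int_R(a\cdot z-\phi_R)^2\,d\hat\rho$ over $a$.
\ENDFOR
\STATE $\hat a\gets\sum_{j=0}^J\vartheta^ja_j\big/\sum_{j=0}^J\vartheta^j$.
\STATE {\bfseries return} $(u+r\hat a)/\norm{u+r\hat a}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Bracketing and Splitting a Cell $R$}\label{alg:cell}
\begin{algorithmic}[1]
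\STATE Let $P_R$ be the restriction of $P$ to $\{z\in R\}$, divided by $\hat\rho(R)$.
\STATE $U\gets P_R(y=1)-B+\tau$ and $L\gets B-P_R(y=-1)-\tau$.
\STATE $e_+\gets P_R(y=1,\ s\le-U)$ and $e_-\gets P_R(y=-1,\ s\ge-L)$.
\STATE $\phi_R\gets(U+L)/2$, \ $\Delta_R\gets(U-L)/2$, \ $h_R\gets\max\{\Delta_R,e_+/4\}$.
\STATE $T_+\gets\{y=1,\ s\le-U+e_+/\kappa^2\}$ and $T_-\gets\{y=-1,\ s\ge-L-e_-/\kappa^2\}$.
\STATE View $(1,z)$ as a vector in $\R^d$. Put $\hat\Sigma=\hat\rho(R)^{-1}\int_R(1,z)(1,z)^\top d\hat\rho$ and $\zeta=\hat\Sigma^{-1/2}(1,z)$.
\STATE Apply the filter to the points $\zeta$ under $P_R|_{T_+}$ and under $P_R|_{T_-}$. Let $W$ be the sum of the two subspaces.
\STATE Take an orthonormal basis $(v_i)$ of $W$. The children of $R$ are the cells obtained by cutting the range of every $v_i\cdot\zeta$ into half-open intervals at the points $l/N$, for integers $|l|\le N^2$.
\STATE {\bfseries return} $\phi_R$, $h_R$ and the children.
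\end{algorithmic}
\end{algorithm}

\subsubsection{Hyper-parameter setting}\label{sec:param}

We first fix absolute constants. Let $\kappa$ be small, as required in the proof of Lemma~\ref{lem:hidden}, and put $\kappa_0=\kappa^6$. Choose $m$ large enough for Lemma~\ref{lem:filter} and Lemma~\ref{lem:shell}, define $M$ as in Lemma~\ref{lem:filter}, and put $\omega=\kappa_0/M$. Let $N$ be a large integer, as required in the proof of Lemma~\ref{lem:split}. Each cell has at most $N_1=(2N^2+2)^{2M+2}$ children. Put $K=1100/\omega^2$ and $\vartheta=K/(K-c_1)$, with $c_1$ from Lemma~\ref{lem:cost}.

Finally, let $c_0$ be sufficiently small in terms of all these constants, and set
\begin{gather*}
\tau=c_0\gamma,\qquad J=\lceil\log_\vartheta(1/\tau)\rceil,\qquad k=(4M+4)(J+1)+m+10,\qquad\beta=\tau^2N_1^{-(J+2)},\\
B=\beta^{-2},\qquad\xi=\beta^4,\qquad b=\xi^3,\qquad\alpha=\xi^{10},\qquad n=\big\lceil\xi^{-31}(d+\log\tfrac1\delta)/r\big\rceil .
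\end{gather*}
Since $J=O(\log\frac1\tau)$, both $1/\xi$ and the number of cells are $\gamma^{-O(1)}$. We choose $C_1$ so that $r\le\gamma^{C_1}$ implies $r\le\alpha$, and so that $n\le\gamma^{-C_1}(d+\log\frac1\delta)/r$. This gives the sample and time bounds of Proposition~\ref{prop:refine}.

\subsection{Analysis}

Write $P=\mu+\nu$ for the clean and dirty parts of $P$, and likewise $P_R=\mu_R+\nu_R$. The next lemma is the only place where the randomness of the sample is used. Its bounds are uniform, so they apply to cells chosen after seeing the data.

\begin{lemma}\label{lem:sample}
With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}
\item $|\nu|\le\eta/r+\xi$.
\item $|\mu(A)-\bar\rho(A)|\le\xi$ for every $k$-simple set $A\subseteq\{|s|\le B\}$.
\item $|\int_Rg^2\,d\hat\rho-\int_Rg^2\,d\rho|\le\xi\norm g^2$ for every affine $g$ and every intersection $R$ of at most $k$ halfspaces of $u^\perp$.
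\end{enumerate}
\end{lemma}

We condition on this event. Fix a cell $R\in\calR_j$ with $j\le J$, and drop the subscript $R$ when it is clear. Let $t$ and $\sigma$ be the mean and standard deviation of $X$ under $\rho_R$, and define
\[
\nu_\pm=\nu_R(y=\pm1),\qquad p_+=U-t,\qquad p_-=t-L .
\]
Thus $p_++p_-=2\Delta$.

\begin{lemma}\label{lem:bracket}
We have $p_+=\nu_++\tau\pm O(\beta)$ and $p_-=\nu_-+\tau\pm O(\beta)$, so that $p_\pm\ge\nu_\pm+\tau/2$. Moreover,
\[
\E_R(X-U)_+-O(\beta)\le e_+\le\sigma+p_+,\qquad\sigma/64\le h\le\Delta+\sigma/4 .
\]
\end{lemma}

If $\sigma>0$, write $X=t+\sigma Z$. Since $Z$ is affine in $z$, we have $Z=v\cdot\zeta$ for some $v\in\R^d$. Call the cell \emph{hidden} if $\sigma>0$ and $\norm{\Pi_Wv}<\omega$. The following lemma is the heart of the argument.

\begin{lemma}\label{lem:hidden}
In a hidden cell, $p_+p_-\ge0.99\sigma^2$ and $\min\{p_+,p_-\}=\Omega(\sigma)$.
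\end{lemma}

If $L\le X\le U$ held throughout the cell, then $p_+p_-\ge\sigma^2$ would be the Bhatia--Davis inequality~\cite{BD00}. We have no such pointwise bound. The filter shows instead that $U-X$ and $X-L$ are nearly nonnegative when tested against squares of affine functions of $X$, and this is enough.

In a cell that is not hidden, splitting makes progress. Let $\bar\sigma=\sum_{R'}\rho_R(R')\sigma_{R'}$, summed over the children of positive mass.

\begin{lemma}\label{lem:split}
Always $\bar\sigma\le\sigma$. If the cell is not hidden, then $\bar\sigma\le(1-\omega^2/32)\sigma$.
\end{lemma}

Both cases are summarized by one inequality for the following cost:
\begin{equation}\label{eq:cost}
\Gamma_R:=\frac h2+\frac{\E_R(X-\phi)^2-\sigma^2/49}{2h}
=\frac h2+\frac{\Delta^2-p_+p_-+\frac{48}{49}\sigma^2}{2h}.
\end{equation}
The second form uses $(t-\phi)^2=\Delta^2-p_+p_-$.

\begin{lemma}\label{lem:cost}
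There is an absolute constant $c_1\in(0,1)$ such that every cell satisfies
\[
\Gamma_R\le\Delta_R+(K-c_1)\sigma_R-K\bar\sigma_R .
\]
\end{lemma}

These costs bound the error of the regression. The subtracted term $\sigma^2/49$ in \eqref{eq:cost} is the gain from comparing the $L^1$ and $L^2$ norms.

\begin{lemma}\label{lem:regression}
For $0\le j\le J$, we have $\int|X-a_j\cdot z|\,d\rho\le\sum_{R\in\calR_j}\rho(R)\Gamma_R+O(\tau)$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:refine}]
The cells of one level are disjoint and satisfy $\rho(R)\le(1+\xi/\beta)\hat\rho(R)$. Lemmas~\ref{lem:sample} and~\ref{lem:bracket} therefore give
\begin{equation}\label{eq:budget}
\sum_{R\in\calR_j}\rho(R)\Delta_R\le(1+\xi/\beta)\frac{|\nu|}2+O(\tau)\le\frac\eta{2r}+O(\tau).
\end{equation}
Let $\Phi_j=\sum_{R\in\calR_j}\rho(R)\sigma_R$. Cauchy--Schwarz and Lemma~\ref{lem:section} give $\Phi_j\le(\int X^2d\rho)^{1/2}=O(1)$. Discarding children only removes nonnegative terms, so $\Phi_{j+1}\le\sum_{R\in\calR_j}\rho(R)\bar\sigma_R$. By Lemmas~\ref{lem:cost} and~\ref{lem:regression},
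\[
\int|X-a_j\cdot z|\,d\rho\le\frac\eta{2r}+O(\tau)+(K-c_1)(\Phi_j-\vartheta\Phi_{j+1}).
\]
Multiply by $\vartheta^j$ and sum over $j$. The last terms telescope to at most $K\Phi_0=O(1)$, while $\sum_j\vartheta^j\ge1/\tau$. Convexity of the $L^1$ norm yields
\begin{equation}\label{eq:L1}
\int|X-\hat a\cdot z|\,d\rho\le\frac\eta{2r}+O(\tau).
\end{equation}
In particular, $\norm{\hat a}=O(1)$ by Lemma~\ref{lem:section}.

Up to a null set, the output errs on $A=\{(s+X)(s+\hat a\cdot z)<0\}$, and $\bar\rho(A)$ is the left side of \eqref{eq:L1}. By Lemma~\ref{lem:flat}, the part of $A$ with $|u\cdot x|\le r^{2/3}$ has probability at most $r\bar\rho(A)+O(r^{4/3})$. On the rest of $A$, either $|X|$ or $|\hat a\cdot z|$ exceeds $r^{-1/3}$. This has probability $O(r^{4/3})$, because both have bounded fourth moments under $D$. Since $r^{1/3}\le\tau$, the error is at most $\eta/2+O(\tau r)$, which is at most $\eta/2+\gamma r$ for small $c_0$.
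\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under any isotropic log-concave distribution, a proper polynomial-time learner attains the optimal leading constant in the malicious noise tolerance of halfspaces. For each fixed relative distance $\gamma$ from that constant, its sample complexity is also optimal. The exponent $C$ given by our proof is large, and the result does not determine the efficient tolerance when $\epsilon$ is a moderate constant. We also leave open whether the exact threshold $\frac{2\epsilon}{1+2\epsilon}$ can be approached in polynomial time for all these distributions, and whether our tolerance is compatible with the nearly linear running time of \cite{She23}.

\appendix

\section{Conventions on Constants and Computation}\label{app:constants}

The constants of the refinement step are chosen in the order given in Section~\ref{sec:param}. They are followed by $C_1$ and then $C$. Implied constants in its error analysis never depend on $c_0$. In the proofs of Lemmas~\ref{lem:bracket}, \ref{lem:hidden} and~\ref{lem:split}, they do not depend on $\kappa,m,M,N$ either. Since $\beta\le\tau^2$, a term $O(\beta)$ is smaller than any prescribed constant multiple of $\tau$ once $c_0$ is small. We also use that $k=O(\log\frac1\xi)$.

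Running time is measured in real arithmetic. Our semidefinite programs are needed only to the stated inverse-polynomial accuracy. To keep the numbers bounded, one may replace by the origin every instance of squared norm above $100\,n_{\rm tot}d/\delta$, where $n_{\rm tot}$ is the total sample size. By Markov's inequality, this changes only dirty samples, except with probability $\delta/100$. If a step is undefined, which can happen only on a failure event, the algorithm returns an arbitrary unit vector.

\section{Omitted Proofs from Sections~\ref{sec:intro} and~\ref{sec:mal}}

We use two standard facts. First, for a class of VC dimension $V$, the empirical frequencies on $n$ independent points are uniformly within $O(\sqrt{(V+\log(1/\delta))/n})$ of the true probabilities, with probability at least $1-\delta$. Second, a class defined by $k$ polynomial inequalities of bounded degree with $p$ real parameters has VC dimension $O(p\log(2k))$~\cite{GJ95}. In particular, the $k$-simple sets have VC dimension $O(k^4d)$.

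\subsection{Proof of Proposition~\ref{prop:lower}}
\begin{proof}
Choose two homogeneous halfspaces whose disagreement region $A$ has probability $\eta/(1-\eta)\in(2\epsilon,1)$. On a dirty request, the adversary draws $x$ from $D$ conditioned on $A$ and gives it the wrong label. Under either target, the samples have measure $(1-\eta)D$ outside $A$ with the common label, and measure $(1-\eta)D$ inside $A$ with each of the two labels. So the learner's output has the same law in both cases. The errors of any hypothesis against the two targets sum to at least $D(A)>2\epsilon$, so it fails for at least one of them.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:global}}
\begin{proof}
Generate independent $x_1',\dots,x_n'\sim D$, and let the adversary replace those at the dirty positions. By Hoeffding's inequality there are at most $2\alpha n$ such positions, except with probability $\delta/3$.

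Let $F$ be the optimum of \eqref{eq:global} on the points $x_i'$, and let $\Sigma'$ be their empirical second moment matrix. The constant weights $1/(1+\norm{\Sigma'-I})$ are feasible, so $\E F\ge1-\alpha$ by Part~\ref{it:cov} of Lemma~\ref{lem:lc}. Changing one point changes $F$ by at most $1/n$, since its weight can be set to zero. McDiarmid's inequality gives $F\ge1-2\alpha$, except with probability $\delta/3$.

The optimum on the observed points is then at least $1-4\alpha$, so $|Q|\ge1-5\alpha$. On every set, $Q$ therefore differs by $O(\alpha)$ from the empirical measure of the $x_i'$. The VC bound, with failure probability $\delta/3$, completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:warm}}
\begin{proof}
Apply Lemma~\ref{lem:global} with $k=2$ and a small constant $\alpha$, and put $\eta_*=\alpha$. Minimize $\int(1-\alpha^{-1/4}y\,w\cdot x)_+\,dQ$ over $\norm w\le1$, to accuracy $\alpha$.

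At $w=w^*$, the clean samples contribute at most $Q(|w^*\cdot x|\le\alpha^{1/4})=O(\alpha^{1/4})$. By Cauchy--Schwarz and the constraint in \eqref{eq:global}, the dirty samples contribute at most $2\alpha+\alpha^{-1/4}\sqrt{2\alpha}$. So the computed $w$ has loss $O(\alpha^{1/4})$. Almost surely, every clean sample in the $2$-simple set $A=\{(w\cdot x)(w^*\cdot x)\le0\}$ has loss at least $1$. Hence $D(A)\le Q(A)+O(\alpha)=O(\alpha^{1/4})$. For small $\alpha$, this shows that $w\ne0$ and $\err_D(w/\norm w)\le\epsilon_*$.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:refine}}

\subsection{Proof of Lemma~\ref{lem:filter}}
\begin{proof}
The case $P=0$ is trivial, so normalize $|P|=1$. Let $\mathcal A=\{A:0\preceq A\preceq I/M,\ \tr A=1\}$. For symmetric $S$, the value $\max_{A\in\mathcal A}\tr(AS)$ is the average of the $M$ largest eigenvalues of $S$. Over weights in $[0,1]$, minimize the convex function
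\[
\Psi(q)=\max_{A\in\mathcal A}\int\big[(1+4\kappa_0)(1-q)+q\,\zeta^\top A\zeta\big]\,dP
\]
to accuracy $\kappa_0^2$. Let $W$ be spanned by $\bar\zeta=\int q\zeta\,dP$ and the top $M$ eigenvectors of $S=\int q\zeta\zeta^\top dP$.

\smallskip\noindent\emph{Part 1.}
We have $\Psi(q)\le\Psi(0)+\kappa_0^2\le1+5\kappa_0\le2$. So the largest eigenvalue of $S$ is at most $2M$, and those after the $M$th are at most $1+5\kappa_0$. This gives the quadratic bound. Cauchy--Schwarz gives $\norm{\bar\zeta}\le\sqrt{2M}$, and the linear bound follows because $\bar\zeta\in W$.

\smallskip\noindent\emph{Part 2.}
By the minimax theorem, some $A\in\mathcal A$ satisfies $\min\Psi=\int\min\{1+4\kappa_0,\zeta^\top A\zeta\}\,dP$. Evaluating the integral in $\Psi(q)$ at this $A$ and subtracting gives
\[
\int(1-q)\,(1+4\kappa_0-\zeta^\top A\zeta)_+\,dP\le\kappa_0^2 .
\]
Thus the weight removed outside $F=\{\zeta^\top A\zeta>1+3\kappa_0\}$ is at most $\kappa_0$. It remains to bound $\mu(F)$.

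Let $G$ have $m$ independent rows with law $\mathcal N(0,A)$, and let $\Pi$ project onto their span. Since $A$ has rank at least $M$, the rank of $\Pi$ is $m$ almost surely. In Frobenius norm,
\[
\E\norm{GG^\top-I}_F^2=m(m+1)\tr A^2\le2m^2/M\le\kappa_0^2/10 .
\]
So $\norm G^2\le1+\kappa_0$ with probability at least $0.9$. For fixed $\zeta\in F$, the variable $\norm{G\zeta}^2/(\zeta^\top A\zeta)$ is $\chi^2_m$. For large $m$ it is at least $m$ with probability at least $0.3$, by the central limit theorem. With probability at least $0.2$ both events occur, and then
\[
\norm{\Pi\zeta}^2\ge\frac{\norm{G\zeta}^2}{\norm G^2}\ge\frac{1+3\kappa_0}{1+\kappa_0}\,m\ge(1+\kappa_0)m .
\]
Integrating over $\zeta$ gives $0.2\,\mu(F)\le\E_G\,\mu(\norm{\Pi\zeta}^2\ge(1+\kappa_0)m)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sample}}
\begin{proof}
We allow failure probability $\delta/3$ for each part.

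\smallskip\noindent\emph{Part 1.}
The number of dirty samples is binomial with mean $\eta n\le rn$. By Bernstein's inequality it is at most $\eta n+\xi rn$, except with probability $e^{-\Omega(\xi^2rn)}$.

\smallskip\noindent\emph{Part 2.}
The number of clean samples with $|s|\le B$ is binomial with mean $\Theta(Brn)$, by Lemma~\ref{lem:lc}. Given this number, the samples are independent draws from $D$ conditioned on the band. Our choice of $n$ lets us apply the Chernoff bound to their number with relative accuracy $\xi^2$, and the VC bound to their frequencies with accuracy $\xi^2$. Uniformly in $A$, this gives
\[
\mu(A)=(1-\eta)D(A)/r\pm O(B\xi^2).
\]
We have $D(A)/r\le2B$, and Lemma~\ref{lem:flat} gives $D(A)/r=\bar\rho(A)\pm O(k^3B^2r)$. Since $B=\xi^{-1/2}$ and $\eta\le r\le\xi^{10}$, the total error is at most $\xi$.

\smallskip\noindent\emph{Part 3.}
Apply Lemma~\ref{lem:global} to the $(k+2)$-simple sets. Let $\norm g=1$, so that $g(z)^2\le1+(v\cdot x)^2$ for a unit vector $v\in u^\perp$. Put $\Lambda=\alpha^{-1/2}$. Integrating over level sets and using $\E_D(v\cdot x)^4=O(1)$, we get
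\[
\int\min\{(v\cdot x)^2,\Lambda\}\,dQ\ge1-O(1/\Lambda+\Lambda\alpha)=1-O(\sqrt\alpha).
\]
Since $\int(v\cdot x)^2dQ\le1$, it follows that $\int(g^2-\Lambda-1)_+\,dQ=O(\sqrt\alpha)$. The same bound holds under $D$, by the fourth moment. Let $A=\{|u\cdot x|\le b,\ z\in R\}$. Comparing $\min\{g^2,\Lambda+1\}$ on $A$ through its level sets now gives
\[
\int_Ag^2\,dQ=\int_Ag^2\,dD\pm O(\sqrt\alpha).
\]
Next truncate $g^2$ at $b^{-1/2}$. Apply Lemma~\ref{lem:flat} to the level sets, and the fourth moment bounds of Lemma~\ref{lem:section} to the two remainders. This gives
\[
\int_Ag^2\,dD=2b\int_Rg^2\,d\rho\pm O(k^3b^{3/2}).
\]
After division by $2b$, the total error is $O(\sqrt\alpha/b+k^3\sqrt b)\le\xi$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bracket}}

We first record estimates that are also used below. Every cell under consideration has $\hat\rho(R)\ge\beta$; for the root this follows from $|\rho|=\Omega(1)$. Hence $\rho(R)\ge\beta/2$ and $\hat\rho(R)=(1\pm O(\beta^3))\rho(R)$. Lemma~\ref{lem:section} gives $\int_Rg^2d\rho=\Omega(\beta^3)\norm g^2$ for affine $g$. By Lemma~\ref{lem:sample}, therefore,
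\begin{equation}\label{eq:white}
\int_Rg^2\,d\hat\rho=(1\pm O(\beta))\int_Rg^2\,d\rho,\qquad\norm{\E_R\zeta\zeta^\top-I}=O(\beta).
\end{equation}
In particular, the vector $v$ with $Z=v\cdot\zeta$ has norm $1\pm O(\beta)$. Also $\E_RX^2=O(1/\beta)$ and $|\nu|\le2$, so
\begin{equation}\label{eq:size}
|t|,\ \sigma,\ \nu_\pm=O(1/\beta),\qquad\E_R(|X|-B)_+\le\E_RX^2/B=O(\beta).
\end{equation}

Let $|s_0|\le B$. Let $\psi(z)\in[0,\Lambda]$ be a function each of whose superlevel sets is given by one quadratic inequality in at most $m$ linear forms. Then
\begin{equation}\label{eq:count}
\int_{\{y=1,\ s\le s_0\}}\psi\,d\mu_R=\E_R[\psi\cdot(X+s_0)_+]\pm O(\Lambda\beta).
\end{equation}
Indeed, for fixed $z$, the set of $s\in[-B,s_0]$ with $s+X\ge0$ has length $(X+s_0)_+-(X-B)_+$. Apply Part~2 of Lemma~\ref{lem:sample} to the superlevel sets of $\psi$ within the event in question, and use \eqref{eq:size}. Replacing the normalization $\hat\rho(R)$ by $\rho(R)$ costs $O(\Lambda B\beta^3)=O(\Lambda\beta)$.

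The substitution $(s,y,X,U,L)\mapsto(-s,-y,-X,-L,-U)$ exchanges the subscripts $+$ and $-$ in $p_\pm,\nu_\pm,e_\pm,T_\pm$. So statements about these quantities need only be proved for positive labels.

\begin{proof}
Taking $\psi=1$ and $s_0=B$ in \eqref{eq:count} gives $\mu_R(y=1)=B+t\pm O(\beta)$. This is the formula for $p_+$, and that for $p_-$ is symmetric. In particular $|U|=O(1/\beta)\le B$. Taking $s_0=-U$ then gives
\[
\E_R(X-U)_+-O(\beta)\le e_+\le\E_R(X-U)_++\nu_++O(\beta)\le\sigma+p_+,
\]
where we used $U\ge t$. Hence $e_+/4\le\sigma/4+\Delta/2$, which gives $h\le\Delta+\sigma/4$.

If $\sigma>0$, then $Z$ has mean zero and density at most $1$, so $\E_R(Z)_+=\frac12\E_R|Z|\ge\frac18$. Therefore $e_+\ge\sigma/8-p_+-O(\beta)\ge\sigma/8-2p_+$. Since $e_+\le4h$ and $p_+\le2h$, we get $\sigma\le64h$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hidden}}
\begin{proof}
Put $S=\sigma+p_+\ge\tau/2$. Let $g=g_0+g_1Z$ with $g_0^2+g_1^2=1$, so that $\E_Rg^2=1$. We will show that
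\begin{equation}\label{eq:square}
\E_R[g^2(X-U)]\le O(\sqrt\kappa)\,S .
\end{equation}
The variable $Z$ is isotropic and log-concave, so its moments of any fixed order are $O(1)$.

\medskip\noindent{\bfseries Step 1: the case $e_+\le\kappa S$.}
Lemma~\ref{lem:bracket} gives $\E_R(X-U)_+\le2\kappa S$. Since $(X-U)_+\le\sigma|Z|$, Cauchy--Schwarz yields
\[
\E_R[g^2(X-U)_+]\le\big(\E_R(X-U)_+\big)^{1/2}\big(\sigma\,\E_R[g^4|Z|]\big)^{1/2}=O(\sqrt\kappa)\,S .
\]

\medskip\noindent{\bfseries Step 2: the case $e_+>\kappa S$.}
Put $H=e_+/\kappa^2$. Since $e_+\le S$, we have $S/\kappa\le H\le S/\kappa^2$. By \eqref{eq:size}, $|H-U|=O(\kappa^{-2}/\beta)\le B$. So \eqref{eq:count} applies to $T_+$, with weight
\[
Y:=(X-U+H)_+=(\sigma Z+H-p_+)_+\le H+\sigma|Z| .
\]
In particular $\E_RY^2\le4H^2$.

We first bound the total mass of $T_+$. Use $H-p_+\ge H/2$ and the inequality $(a-a')_+\le a^2/(4a')$ for $a'>0$ to get
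\[
\E_RY\le H-p_++\E_R(-\sigma Z-H/2)_+\le H-p_++\frac{\sigma^2}{2H}.
\]
The dirty mass of $T_+$ is at most $\nu_+\le p_+-\tau/2$. Hence
\begin{equation}\label{eq:mass}
P_R(T_+)\le H+\kappa S\le2H .
\end{equation}

Let $q$ be the filter weights on $T_+$. They exist, because a hidden cell has $W\ne\R^d$. The subspace found for $T_+$ lies in $W$, and $\norm{\Pi_Wv}<\kappa_0/M$. Expanding $g^2$ and applying Part~1 of Lemma~\ref{lem:filter} gives
\begin{equation}\label{eq:upper}
\int_{T_+}q\,g^2\,dP_R\le(1+O(\kappa_0))P_R(T_+)\le H+\kappa S+O(\kappa_0H).
\end{equation}

Next we bound the clean weight that the filter removes. For a projection $\Pi$ of rank $m$, the event $\norm{\Pi\zeta}^2\ge(1+\kappa_0)m$ has $\rho_R$-probability at most $\kappa_0^2$, by \eqref{eq:white} and Lemma~\ref{lem:shell}. By \eqref{eq:count} and Cauchy--Schwarz, its clean mass within $T_+$ is at most $2\kappa_0H+O(\beta)=O(\kappa_0H)$. Part~2 of Lemma~\ref{lem:filter} and \eqref{eq:mass} give
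\begin{equation}\label{eq:removed}
\int_{T_+}(1-q)\,d\mu_R=O(\kappa_0H).
\end{equation}

Now put $\Lambda=\kappa^{-3}$. By \eqref{eq:count}, \eqref{eq:removed} and \eqref{eq:upper},
\begin{align*}
\E_R[g^2Y]&\le\E_R[\min\{g^2,\Lambda\}\,Y]+\E_R[g^4Y]/\Lambda\\
&\le\int_{T_+}q\,g^2\,dP_R+O(\Lambda\beta+\Lambda\kappa_0H+H/\Lambda)\\
&\le H+\kappa S+O(\kappa^3H)\ \le\ H+O(\kappa S).
\end{align*}
Since $Y\ge X-U+H$ and $\E_Rg^2=1$, this proves \eqref{eq:square}.

\medskip\noindent{\bfseries Step 3: choosing $g$.}
The quadratic form $(g_0,g_1)\mapsto\E_R[g^2Z]$ has matrix
\[
\begin{pmatrix}0&1\\1&\E_RZ^3\end{pmatrix}.
\]
Its determinant is $-1$ and its trace is bounded. So its eigenvalues are $\lambda$ and $-1/\lambda$ for some positive $\lambda=\Theta(1)$. Since $X-U=\sigma Z-p_+$, taking the top eigenvector in \eqref{eq:square} gives $\lambda\sigma-p_+\le O(\sqrt\kappa)(\sigma+p_+)$. The symmetric inequality for $L-X=-\sigma Z-p_-$, with the bottom eigenvector, gives $\sigma/\lambda-p_-\le O(\sqrt\kappa)(\sigma+p_-)$. Therefore
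\[
p_+\ge(1-O(\sqrt\kappa))\,\lambda\sigma,\qquad p_-\ge(1-O(\sqrt\kappa))\,\sigma/\lambda .
\]
Both claims follow when $\kappa$ is a small enough absolute constant.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:split}}
\begin{proof}
Assume $\sigma>0$, as otherwise there is nothing to prove. Let $Z'$ be the conditional expectation of $Z$ given the child that contains $z$. Jensen's inequality and the law of total variance give $\bar\sigma^2\le\sigma^2(1-\E_RZ'^2)$. This proves the first claim.

Suppose $\norm{\Pi_Wv}\ge\omega$, and let $V=(\Pi_Wv)\cdot\zeta/\norm{\Pi_Wv}$. By \eqref{eq:white}, $\E_R[ZV]\ge\omega-O(\beta)$ and $\E_RV^2\le1+O(\beta)$. Round each $v_i\cdot\zeta$ to a fixed finite endpoint of its grid interval. The rounding error is at most $1/N$ inside the grid, and at most $|v_i\cdot\zeta|$ when $|v_i\cdot\zeta|\ge N$. Since $\E_R(v_i\cdot\zeta)^4=O(1)$, its $L^2(\rho_R)$ norm is $O(1/N)$.

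So $V$ is within $O(\sqrt M/N)$ in $L^2(\rho_R)$ of a function $V'$ that is constant on each child. Choose $N$ so that this distance is at most $\omega/4$. Then $\E_R[Z'V']=\E_R[ZV']\ge\omega/2$ and $\E_RV'^2\le4$. Hence $\E_RZ'^2\ge\omega^2/16$, which gives the second claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cost}}
\begin{proof}
Suppose the cell is hidden. Then $\Delta^2\ge p_+p_-\ge0.99\sigma^2$, so $e_+\le\sigma+2\Delta\le4\Delta$ and $h=\Delta$. Since $\frac{48}{49}\le0.99^2$, \eqref{eq:cost} and Lemma~\ref{lem:hidden} give
\[
\Gamma=\Delta-\frac{p_+p_--\frac{48}{49}\sigma^2}{p_++p_-}\le\Delta-\frac{0.01\,p_+p_-}{p_++p_-}\le\Delta-\frac{\min\{p_+,p_-\}}{200}\le\Delta-c_1\sigma
\]
for an absolute constant $c_1\in(0,1)$. The claim follows because $\bar\sigma\le\sigma$.

Suppose the cell is not hidden. The bounds $\max\{\Delta,\sigma/64\}\le h\le\Delta+\sigma/4$ and $p_+p_-\ge0$ give
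\[
\Gamma\le\frac{\Delta+\sigma/4}2+\frac\Delta2+32\sigma\le\Delta+33\sigma .
\]
By Lemma~\ref{lem:split} and the choice of $K$, we have $K(\sigma-\bar\sigma)\ge34\sigma$, and the claim follows again.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:regression}}
\begin{proof}
Write $\ell=a_j\cdot z$. All sums are over $R\in\calR_j$. Since $X$ is itself a linear function, the normal equations of least squares give
\[
\sum\frac1{h_R}\int_R\big[(X-\ell)^2+(\ell-\phi_R)^2\big]\,d\hat\rho=\sum\frac1{h_R}\int_R(X-\phi_R)^2\,d\hat\rho .
\]
By \eqref{eq:white}, replacing $\hat\rho$ by $\rho$ changes each side by a factor $1\pm O(\beta)$. Under $\rho$, the right side is at most $\sum\rho(R)(\Delta_R+64\sigma_R)$, by Lemma~\ref{lem:bracket}. This is $O(1)$, by \eqref{eq:budget} and $\Phi_j=O(1)$, neither of which uses the present lemma. Hence
\begin{equation}\label{eq:pyth}
\sum\frac{\rho(R)}{h_R}\,\E_R\big[(X-\ell)^2+(\ell-\phi_R)^2\big]\le\sum\frac{\rho(R)}{h_R}\,\E_R(X-\phi_R)^2+O(\beta).
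\end{equation}

Fix a cell, and let $\sigma_1$ and $\sigma_2$ be the standard deviations of $X-\ell$ and $\ell$ under $\rho_R$. If $\sigma_1>0$, the log-concave variable $X-\ell$ has density at most $1/\sigma_1$, so $|X-\ell|$ has density at most $2/\sigma_1$. A variable with density at most $f_0$ has variance at least $1/(12f_0^2)$. Thus the variance of $|X-\ell|$ is at least $\sigma_1^2/48$. Cauchy--Schwarz gives $\sigma_R^2\le(\sigma_1+\sigma_2)^2\le49(\sigma_1^2/48+\sigma_2^2)$. Therefore
\[
\E_R\big[(X-\ell)^2+(\ell-\phi_R)^2\big]\ge(\E_R|X-\ell|)^2+\sigma_R^2/49 .
\]
Insert this in \eqref{eq:pyth}, and apply $a\le h_R/2+a^2/(2h_R)$ to $a=\E_R|X-\ell|$. We obtain
\[
\sum\int_R|X-\ell|\,d\rho\le\sum\rho(R)\Gamma_R+O(\beta),
\]
and the right side is $O(1)$ because $\Gamma_R\le\Delta_R+33\sigma_R$.

The rest of $u^\perp$ is covered by discarded cells. There are at most $N_1^{J+2}$ of them, each of $\rho$-mass at most $2\beta$, so their total mass is at most $2\tau^2$. By Cauchy--Schwarz and Lemma~\ref{lem:section}, the integral of $|X-\ell|$ over them is at most
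\[
O(\tau)\norm{a^*-a_j}\le O(\tau)\int|X-\ell|\,d\rho .
\]
Adding the two bounds and moving this term to the left proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:affine}}

\begin{proof}
All constants here may depend on $p_0$. Let the current hypothesis be $\sign(u\cdot x-\theta)$, with $\norm u=1$ and error $e\le p_0/2$. Each side of its boundary has probability at least $p_0/2$.

We claim the following for the marginal density $f$ of $D$ on any $l$-dimensional subspace containing $u$. There is a ball of radius $\Omega(1/\sqrt l)$, centered on $\{u\cdot x=\theta\}$ at distance $O(\sqrt l)$ from the origin, on which $f\ge e^{-O(l^2)}$.

To prove this, assume $\theta\ge0$ by symmetry, and put $\Lambda=\sqrt{8l/p_0}$. Under $f$, the event $u\cdot x\ge\theta+p_0/4$ has probability at least $p_0/4$, and $\norm x>\Lambda$ has probability at most $p_0/8$. So some $x'$ satisfies $u\cdot x'\ge\theta+p_0/4$, $\norm{x'}\le\Lambda$ and $f(x')\ge(p_0/8)(2\Lambda)^{-l}$. On the convex hull of $x'$ and the ball $\norm x\le1/9$, log-concavity gives $f\ge\min\{f(x'),2^{-8l}\}$. This hull contains the ball of radius $p_0/(36\Lambda)$ about $\theta x'/(u\cdot x')$, which proves the claim.

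Now use the coordinates $x=(\theta+rs)u+z$. Center all bands at $u\cdot x=\theta$, and define $\rho$ from the density on that hyperplane. Homogeneity was used in four places.

\emph{Geometry.} The claim with $l=1$ gives $|\rho|=\Omega(1)$, and the rest of the proof of Lemma~\ref{lem:section} is unchanged. In the proof of Lemma~\ref{lem:flat}, move the origin to the center of the ball and replace $1/9$ by its radius. Then $\lambda=O(b\sqrt k)$ and $\iota=O(k^{5/2}b)$, so the statement still holds.

\emph{From error to parameters.} Apply the claim to a plane containing $u$ and $w^*$. In a disc of constant radius, the two halfplanes differ in area $O(e)$, and the current boundary is a diameter. For small $e$, comparing their areas shows that the target boundary passes within $O(e)$ of the center. Translating it to the center changes the area by $O(e)$, so the normals make an angle $O(e)$. The center has norm $O(1)$. Hence, for a suitable $C_2$ and $C_2e\le r\le1$, the target is $\sign(s+X(z))$ with $X$ affine and $\norm X\le1$.

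\emph{Regression.} In Algorithm~\ref{alg:refine}, regress on affine functions of $z$, average them to get $\hat\ell$, and return $\sign(s+\hat\ell(z))$. The analysis uses only that $X$ is affine, that $\norm X\le1$, and that $X$ lies in the regression space. It therefore applies unchanged.

\emph{Initialization.} Chebyshev's inequality gives $|\theta^*|\le p_0^{-1/2}$. In Lemma~\ref{lem:warm}, minimize over $w\cdot x-\theta$ with $\norm w\le1$ and $|\theta|\le p_0^{-1/2}$. The loss of the target on dirty samples grows by only $O(\alpha^{3/4})$. For small $\alpha$ the error is below $p_0/2$, which forces $w\ne0$.

With these changes the proof of Theorem~\ref{thm:main} goes through.
\end{proof}

\section{Properties of Isotropic Log-Concave Distributions}

Log-concavity is preserved by affine maps, including marginals, and by conditioning on convex sets. We use the following published results.

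\begin{lemma}\label{lem:lc}
Let $x$ have an isotropic log-concave density $f$ on $\R^l$.
\begin{enumerate}
\item\label{it:one} \cite{LV07} If $l=1$, then $f\le1$ and $\Pr(|x|\ge t)\le e^{1-t}$. In particular, each moment is bounded by a constant depending only on its order.
\item\label{it:dens} \cite{LV07} We have $f\le2^{8l}l^{l/2}$ everywhere, and $f\ge2^{-8l}$ on the ball $\norm x\le1/9$.
\item\label{it:angle} \cite{BL13} Two homogeneous halfspaces disagree with probability at least an absolute constant times the angle between their normals.
\item\label{it:cov} \cite[Theorem 1.1 and Section 1.4]{SV13} Let $\alpha\in(0,1)$, and let $n$ be at least a large absolute constant times $\alpha^{-3}l$. Then independent copies $x_i$ of $x$ satisfy $\E\norm{\frac1n\sum_{i\le n}x_ix_i^\top-I}\le\alpha$.
\item\label{it:shell} \cite{Kla07} For every $\alpha>0$ there is $l_0$, independent of $f$, such that $\Pr(\norm x\ge(1+\alpha)\sqrt l)\le\alpha$ whenever $l\ge l_0$.
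\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:shell}
Fix $\kappa_0\in(0,1)$. For all large $m$, every log-concave random vector $Y\in\R^m$ with $\E YY^\top\preceq(1+\kappa_0/2)I$ satisfies $\Pr(\norm Y^2\ge(1+\kappa_0)m)\le\kappa_0^2$.
\end{lemma}
\begin{proof}
Write $Y=\E Y+TY_0$, where $Y_0$ is isotropic and log-concave in $\R^m$. If $Y$ is degenerate, complete $Y_0$ with independent Gaussian coordinates. Both $\norm{\E Y}^2$ and $\norm T^2$ are at most $1+\kappa_0/2$, so $\norm Y^2\le(1+\kappa_0/2)(1+\norm{Y_0})^2$. Now apply Part~\ref{it:shell} of Lemma~\ref{lem:lc}.
\end{proof}

In the last two lemmas, $u$, $\rho$ and $\bar\rho$ are as in Section~\ref{sec:refine}, while $b>0$ and $k\ge1$ are arbitrary.

\begin{lemma}\label{lem:section}
We have $\Omega(1)\le|\rho|\le1$. For every affine $g$ on $u^\perp$ with $\norm g=1$ and every Borel set $R$,
\[
\int g^4d\rho=O(1),\qquad\int_{|u\cdot x|\le b}g^4\,dD=O(b),\qquad\int|g|\,d\rho=\Omega(1),\qquad\int_Rg^2d\rho=\Omega(\rho(R)^3).
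\]
\end{lemma}
\begin{proof}
The mass $|\rho|$ is the density of $u\cdot x$ at $0$, so Parts~\ref{it:one} and~\ref{it:dens} of Lemma~\ref{lem:lc} bound it.

Let $f$ be an isotropic log-concave density in the plane. If $f(x)\ge2^{-17}$, then $f\ge2^{-17}$ on the convex hull of $x$ and the disc of radius $1/9$. This hull has area at least $\norm x/9$, so $\norm x=O(1)$. Since $f(0)\ge2^{-16}$, log-concavity along rays gives $f(x)=O(e^{-c\norm x})$ for an absolute $c>0$.

Write $g=g_0+v\cdot z$. The case $v=0$ is immediate. Otherwise, apply the preceding bound to the marginal on the span of $u$ and $v$. This gives both fourth moment bounds. It also shows that the image of $\rho$ under $g$ has density $O(\norm v^{-1}e^{-c|t-g_0|/\norm v})$ at $t$. For $|t|\le\frac14$ this is $O(1)$, because either $\norm v\ge\frac12$ or $|t-g_0|\ge\frac12$. Hence $\rho(|g|\le t)=O(t)$ for all $t>0$. So $|g|=\Omega(\rho(R))$ on at least half of the mass of $R$, which gives both lower bounds.
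\end{proof}

\begin{lemma}\label{lem:flat}
Every $k$-simple set $A\subseteq\{|u\cdot x|\le b\}$ satisfies $|D(A)-r\bar\rho(A)|=O(k^3b^2)$.
\end{lemma}
\begin{proof}
Both terms are at most $2b$, so we may assume that $k^3b$ is below a small constant. Membership in $A$ depends only on the projection of $x$ to a subspace of dimension $l\le k+1$ containing $u$. Let $f(t,z)$ be the marginal density there, with $t=u\cdot x$, and let $\rho_t$ be the measure $f(t,z)\,dz$. By Fubini's theorem, $\rho_0$ is the projection of $\rho$. It suffices to show that $\rho_t$ and $\rho_0$ are within $O(k^3b)$ in total variation for $|t|\le b$.

Put $\lambda=18b$. For $|t|,|t'|\le b$ we can write $t'=(1-\lambda)t+\lambda t_0$ with $|t_0|\le1/9$. Log-concavity and Part~\ref{it:dens} of Lemma~\ref{lem:lc} give
\[
f(t',(1-\lambda)z)\ge f(t,z)^{1-\lambda}f(t_0,0)^\lambda\ge e^{-O(l^2\lambda)}f(t,z).
\]
Let $T$ denote the push-forward under $z\mapsto(1-\lambda)z$, whose Jacobian is $(1-\lambda)^{l-1}$. The inequality says that $\rho_{t'}\ge(1-\iota)T\rho_t$, with $\iota=O(k^2b)$. In particular, $|\rho_0|\ge(1-\iota)|\rho_t|$. So $\rho_t-(1-\iota)T\rho_0$ is a nonnegative measure of mass at most $(1-(1-\iota)^2)|\rho_t|\le2\iota$. The same holds for $t=0$, and the triangle inequality finishes the proof.
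\end{proof}

\end{document}
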